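# Popularizing Fairness in Linear Time: The Complexity of Direct Outcome Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-fair model is γ-popular if a fraction γ of the population does at least as well under it as under the conventional model it replaces. Estornell, Das, Juba, and Vorobeychik (2023) introduced Direct Outcome Shift (DOS), which seeks the smallest change to $n$ agents' outcomes that is both fair and popular. They gave a $\Theta(\gamma n^3)$ algorithm for two groups. We solve their program in expected time $O(n)$, which is optimal. We then add the requirement, stated in their text but absent from the program, that shifted outcomes remain probabilities. The $\ell_\infty$ problem can still be solved exactly in linear time. The $\ell_1$ and $\ell_2$ problems become NP-hard, but their optimal cost can be matched in linear time by giving up the support of one agent. Finally, for any number of groups, we give an exact $\ell_\infty$ algorithm and fully polynomial approximation schemes for $\ell_1$ and $\ell_2$ that relax no constraint.

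## 1 Introduction

Replacing a deployed model by a fairer one lowers some people's chances of a favorable decision, and their opposition can block the change. Estornell et al. (2023) proposed postprocessing the fair model until enough people weakly prefer it. Their main algorithmic result (their Theorem 3.3) concerns DOS for randomized classifiers, two groups, and label-independent fairness metrics. Their algorithm sorts each group by how much its members lost in the switch. It then tries every division of the required supporters between the groups, and solves one convex program for each. Their supplement gives the total time as $\Theta(\gamma n^3)$.

DOS has two readings. The displayed program (their Program 5) allows any shift in $[-1,1]^n$. The surrounding text and their Algorithm 4 also require shifted outcomes to lie in $[0,1]$.

An example shows that the difference matters. Let $G_1$ have three members, selected with probabilities $\langle 1,\frac12,\frac12\rangle$ by the conventional model and $\langle 1,0,0\rangle$ by the fair model. Let $G_0$ have $N$ members, each with conventional probability $0$ and fair probability $\frac13$. Require equal positive rates and $N+2$ supporters. Sorting by loss always protects the first member of $G_1$ and one other. Since probabilities cannot be negative, both positive rates must then rise by at least $\frac16$. This costs at least $N/6$ in $\ell_1$ and $\sqrt N/6$ in $\ell_2$. Yet shifting $G_1$ by $\langle -1,\frac12,\frac12\rangle$ is fair and popular, and costs at most $2$. Under the second reading, sorting can therefore be suboptimal by an unbounded factor.

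We determine the complexity of DOS under both readings. Our contributions are:

1. We solve the displayed program in expected time $O(n)$ for all three norms, and its resource allocation counterpart in expected time $O(n\log n)$.
2. When outcomes must be probabilities, we solve the $\ell_\infty$ problem in expected time $O(n)$. For $\ell_1$ and $\ell_2$, the same time yields a fair shift that costs no more than the optimum and is at most one supporter short. These results also cover label-dependent metrics.
3. We show that recovering this last supporter at optimal cost is NP-hard. Under the second reading, Theorems 3.3 and 3.4 of Estornell et al. thus fail for $\ell_1$ and $\ell_2$ unless P = NP.
4. For any number of groups, with or without scarce resources, we give an exact polynomial algorithm for $\ell_\infty$ and a fully polynomial time approximation scheme (FPTAS) for $\ell_1$ and $\ell_2$.

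**Related Work:** Postprocessing for fairness alone is well studied (Hardt, Price, and Srebro 2016; Pleiss et al. 2017; Xian, Yin, and Zhao 2023). Popularity, DOS, and the ordering of agents by loss are due to Estornell et al. (2023). We know of no later improvement of their bounds.

Once the supporters are fixed, DOS is a separable convex program of a kind long known to be solvable in linear time (Brucker 1984; Megiddo and Tamir 1993). For $\ell_1$, our relaxation is a linear program of the type solved in linear time by Zemel (1984). Our pruning lemma, which handles all three norms, adapts the pruning of levels in arrangements used by Lo, Matoušek, and Steiger (1994).

We take the idea of moving between Lagrangian optima by single swaps from Ravi and Goemans (1996). That convexification affects only a few agents is an instance of the Shapley–Folkman phenomenon (Udell and Boyd 2016). Our FPTAS uses standard knapsack scaling (Ibarra and Kim 1975; Caprara et al. 2000), together with an interval lemma that lets it meet two-sided fairness constraints exactly. Schoot Uiterkamp (2023) uses ordering conditions resembling our Definition 2.2 for a nonconvex allocation problem without a counting constraint.

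## 2 Preliminaries

There are $n$ agents, partitioned into groups $G_0$ and $G_1$. Agent $i$ is selected with probability $b_i$ by the conventional model $f_C$ and with probability $a_i$ by the fair model $f_F$. Its *loss* is $d_i=b_i-a_i$. A *shift* $\mathbf p$ changes its probability to $a_i+p_i$, and $i$ *supports* $\mathbf p$ if $p_i\ge d_i$. A shift is *γ-popular* if it has at least $m=\lceil\gamma n\rceil$ supporters.

An efficacy metric is *additive* if its value on a group is an affine function of the members' selection probabilities. Examples are the positive rate (PR), true and false positive rates (TPR, FPR), and error rate. The requirement that the two groups' values differ by at most β, called *β-fairness*, then reads $\alpha^-\le\mathbf w\cdot\mathbf p\le\alpha^+$. For metrics independent of the labels, such as PR, $w_i$ is constant on each group. For other metrics we assume that the labels, and hence $\mathbf w$, are given.

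**Definition 2.1. (DOS):** For $q\in\{1,2,\infty\}$, DOS is the program

$$
\min\ \|\mathbf p\|_q\quad\text{s.t.}\quad \alpha^-\le\mathbf w\cdot\mathbf p\le\alpha^+,\qquad |\{i:p_i\ge d_i\}|\ge m,\qquad l_i\le p_i\le u_i\ \ \forall i. \tag{1}
$$

The *free box* has $[l_i,u_i]=[-1,1]$. The *valid box* has $[l_i,u_i]=[-a_i,1-a_i]$. In the *allocation* setting we add the budget constraint $\sum_i(a_i+p_i)\le k$.

The free box gives Programs 5 and 8 of Estornell et al. In both boxes, $[l_i,u_i]$ contains $0$ and $d_i$. We write OPT for the optimal value, which is $\infty$ if the program is infeasible. For a set $S$ of agents, $Q_S$ denotes the box of shifts supported by every member of $S$.

**Definition 2.2. (Aligned Instance):** An instance is *aligned* if, on each group, $w_i$ is constant and $d_i<d_{i'}$ implies $d_i-l_i\le d_{i'}-l_{i'}$.

For a label-independent metric, every free-box instance is aligned. In the valid box $d_i-l_i=b_i$. Such an instance is therefore aligned if, for example, $f_F$ mixes $f_C$ with a group-specific constant, as in Pleiss et al. (2017).

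Our linear and near-linear bounds count arithmetic operations, comparisons, and (for $q=2$) square roots. Randomness affects only running time, never correctness. Theorems 3.3 and 3.5 concern rational inputs written in binary.

## 3 Improving the Complexity of Postprocessing

Complete proofs of all results appear in the Supplement.

### 3.1 DOS for Randomized Classification

**Theorem 3.1.** *Consider Program 1 with either box, any additive metric, and $q\in\{1,2,\infty\}$. In expected time $O(n)$, one can either correctly report infeasibility or compute a β-fair shift $\mathbf p$ in the box such that:*

1. *$\|\mathbf p\|_q\le\mathrm{OPT}$, and $\mathbf p$ has at least $m-1$ supporters.*
2. *If $q=\infty$, or if the instance is known to be aligned, then $\mathbf p$ has at least $m$ supporters and is thus optimal.*

*In particular, Program 5 of Estornell et al. can be solved in expected time $O(n)$ for every label-independent additive metric.*

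The output has $n$ coordinates, so this running time is optimal.

> **Algorithm 1: (Linear-time DOS, $q\in\{1,2\}$)**
>
> 1. Move the fairness constraint into the objective with a multiplier $x$.
> 2. Maximize the resulting lower bound over $x$ by pruning agents. If it is unbounded, report infeasibility.
> 3. At the maximizer, find optimal supporter sets $S',S''$ that differ by at most one swap and whose fairness residuals have opposite signs.
> 4. If the instance is aligned, solve the two convex programs whose supporters are the lowest-loss agents, with the group counts of $S'$ and of $S''$. Return the better solution, or report infeasibility if neither exists.
> 5. Otherwise, return the mixture of the shifts for $S'$ and $S''$ that has zero residual.

*Proof Sketch.* For fixed $x$, each agent's support has a price, and the cheapest $m$ agents are chosen. Their order varies with $x$. However, a constant expected number of evaluations settles the status of a constant fraction of agents near the best $x$. The final mixture is supported by $S'\cap S''$. On aligned instances the cost is convex in the number of supporters from $G_1$, so only two such numbers need be tried. For $q=\infty$ we apply the same pruning with the norm as the parameter. □

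**Remark 3.2.** *If $m<n$ and $m+1$ supporters are attainable, running the algorithm with $m+1$ gives a fully γ-popular shift. It costs no more than the best $(\gamma+1/n)$-popular shift.*

The missing supporter in part 1 cannot be recovered in polynomial time unless P = NP.

**Theorem 3.3.** *With the valid box and $q\in\{1,2\}$, DOS is NP-hard in both the classification and allocation settings. This holds for two groups, PR fairness, $\beta=0$, and an exactly fair $f_F$.*

We give the reduction in Section B of the Supplement.

### 3.2 DOS for Randomized Resource Allocation

For allocation, Theorem 3.4 of Estornell et al. again solves $\gamma n$ convex programs. Convexity reduces this number to $O(\log n)$.

**Theorem 3.4.** *For $q\in\{1,2,\infty\}$, aligned allocation instances can be solved exactly in expected time $O(n\log n)$. This includes Program 8 of Estornell et al. for every label-independent additive metric.*

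### 3.3 DOS for Many Groups

With $K$ groups, there can be $n^{\Theta(K)}$ ways to divide the supporters. We avoid this enumeration in the following general setting.

The agents are partitioned into any number of *cells*. Cell $c$ has a *rate* $\rho_c(s_c)$ that is affine in its total shift $s_c$. Each cell belongs to one of two *families*, and fairness requires the rates within family $f$ to differ by at most $\beta_f$.

Taking groups as cells covers every label-independent additive metric. Taking group–label pairs as cells, with one family per label, covers equalized odds. Making one family's rates constant then gives TPR or FPR parity.

**Theorem 3.5.** *For any number of cells, either box, and with or without a budget, feasibility is decidable in polynomial time. For $q=\infty$, an optimal shift can be found in polynomial time. For $q\in\{1,2\}$ and $\varepsilon>0$, a shift that satisfies every constraint and has norm at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\varepsilon$.*

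*Proof Sketch.* The shifts of a cell with a given level of support and a given norm bound form a nonconvex set, but their totals form an interval. Dynamic programming finds the endpoints of these intervals for rounded costs. A second dynamic program combines the cells. □

## 4 Conclusion

The original DOS program can be solved in linear time. Requiring valid probabilities preserves this for $\ell_\infty$ and makes the $\ell_1$ and $\ell_2$ problems NP-hard. A principal can avoid the hardness by conceding either one supporter or an arbitrarily small fraction of the cost. Our results are theoretical, and our many-group algorithms are polynomial but far from linear. Whether they can be made near-linear remains open.

## References

Blum, M.; Floyd, R. W.; Pratt, V.; Rivest, R. L.; and Tarjan, R. E. 1973. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4).

Brucker, P. 1984. An O(n) algorithm for quadratic knapsack problems. *Operations Research Letters*, 3(3).

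Caprara, A.; Kellerer, H.; Pferschy, U.; and Pisinger, D. 2000. Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2).

Estornell, A.; Das, S.; Juba, B.; and Vorobeychik, Y. 2023. Popularizing fairness: Group fairness and individual welfare. In *AAAI Conference on Artificial Intelligence*.

Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, 29.

Ibarra, O. H.; and Kim, C. E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4).

Lo, C.-Y.; Matoušek, J.; and Steiger, W. 1994. Algorithms for ham-sandwich cuts. *Discrete & Computational Geometry*, 11.

Megiddo, N.; and Tamir, A. 1993. Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13(4).

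Pleiss, G.; Raghavan, M.; Wu, F.; Kleinberg, J.; and Weinberger, K. Q. 2017. On fairness and calibration. In *Advances in Neural Information Processing Systems*, 30.

Ravi, R.; and Goemans, M. X. 1996. The constrained minimum spanning tree problem. In *Scandinavian Workshop on Algorithm Theory*.

Schoot Uiterkamp, M. H. H. 2023. Symmetric separable convex resource allocation problems with structured disjoint interval bound constraints. *arXiv preprint arXiv:2307.15459*.

Udell, M.; and Boyd, S. 2016. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64(2).

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. In *International Conference on Machine Learning*.

Zemel, E. 1984. An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18(3).

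# Supplement

## A Postprocessing for Two Groups

### A.1 Pruning

Call a function of one variable *simple* if it has $O(1)$ pieces, each a polynomial of degree at most two. A *list* consists of a simple function $\psi_0$ and $N$ *items*, each a pair $(\psi_i,\kappa_i)$ of simple functions. We call $\kappa_i$ the *key* of item $i$. For $0\le j\le N$, put

$$H_j(x)=\psi_0(x)+\sum_{i=1}^N\psi_i(x)+\min_{|S|=j}\sum_{i\in S}\kappa_i(x).$$

Linear-time selection (Blum et al. 1973) evaluates $H_j(x)$ and a minimizing $S$ in time $O(N)$. The same holds just left of $x$, just right of $x$, and near $\pm\infty$, since in each case two polynomials can be compared in constant time.

**Lemma A.1.** *Let $N\ge20$, and let $J\subseteq\{0,\dots,N\}$ be an interval of integers with $\max J-\min J\le N/5$. Let $x^*$ be an unknown point of a known open interval $I$, and suppose an oracle compares $x^*$ with any $x\in I$. In expected time $O(N)$, with $O(1)$ expected oracle calls, one can find either $x^*$ or all of the following:*

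- *an open interval $I'\subseteq I$ containing $x^*$;*
- *an integer $o$ and a list of at most $0.9N$ items, whose functions $H'$ satisfy $H'_{j-o}=H_j$ on $I'$ for every $j\in J$.*

*Proof.* At each $x$, rank the items by key, breaking ties by index. Choose a pivot $\pi$ uniformly at random. The *critical points* of an item $i\ne\pi$ are the breakpoints of $\psi_i,\kappa_i,\kappa_\pi$ and the roots of the nonzero pieces of $\kappa_i-\kappa_\pi$. There are $O(N)$ of them, counted with multiplicity.

Querying the median critical point inside the current interval either finds $x^*$ or halves the number inside. After $O(1)$ queries we have an open interval $I'\ni x^*$ containing at most $N/20$ critical points.

An item $i\neq\pi$ with no critical point in $I'$ has polynomial $\psi_i,\kappa_i$ there, and stays on one side of the pivot. Let $A$ and $B$ be the sets of such items ranked before and after the pivot. At most $N/20+1\le N/10$ items lie outside $A\cup B$. Throughout $I'$, members of $A$ have rank at most $N-|B|$, and members of $B$ have rank above $|A|$. We prune in two cases.

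- Suppose $|A|\ge N/10$ and $N-|B|\le\min J$. Then $A$ lies among the first $j$ items for every $j\in J$. Delete $A$, add $\sum_{i\in A}(\psi_i+\kappa_i)$ to $\psi_0$, and set $o=|A|$.
- Suppose $|B|\ge N/10$ and $|A|\ge\max J$. Then $B$ avoids the first $j$ items for every $j\in J$. Delete $B$, add $\sum_{i\in B}\psi_i$ to $\psi_0$, and set $o=0$.

Neither operation adds pieces to $\psi_0$ on $I'$. If neither case applies, draw a new pivot.

The pivot's rank $r$ at $x^*$ is uniform, and $|A|\ge r-N/10$ and $|B|\ge N-r-N/10$. If $\min J\ge0.4N$, the first case applies whenever $r\in[0.2N,0.3N]$. Otherwise $\max J\le0.6N$, and the second applies whenever $r\in[0.7N,0.8N]$. Each trial thus succeeds with probability at least $1/10-1/N\ge1/20$. □

**Corollary A.2.** *For fixed $j$, each of the following takes expected time $O(N)$.*

*(a) Finding a maximizer of $H_j$, if $H_j$ is concave and has one.*

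*(b) Finding $\inf\{x\in I:H_j(x)\le0\}$, if this set is upward closed in the bounded open interval $I$. For the empty set we return $\sup I$.*

*Proof.* In (a), the one-sided derivatives at $x$ either show that $x$ is a maximizer, in which case we stop, or show on which side all maximizers lie. In (b), first evaluate just inside the ends of $I$ to detect whether the answer is an endpoint. If it is not, the signs of $H_j$ just left and just right of $x$ compare the answer with $x$.

Both oracles take time linear in the size of the current list. Apply Lemma A.1 repeatedly with a one-element $J$. The list sizes decrease geometrically. Once fewer than 20 items remain, the function has $O(1)$ pieces and we solve the problem directly. □

### A.2 DOS for Randomized Classification

*Proof of Theorem 3.1.* We first prove part 1 for finite $q$, then treat aligned instances, and finally $q=\infty$.

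**Finite $q$.** Let $\phi_i(p,x)=|p|^q+xw_ip$, and form the list

$$\psi_0(x)=\min_{s\in[\alpha^-,\alpha^+]}(-xs),\qquad \psi_i(x)=\min_{p\in[l_i,u_i]}\phi_i(p,x),\qquad \kappa_i(x)=\min_{p\in[d_i,u_i]}\phi_i(p,x)-\psi_i(x).$$

These functions are simple, continuous, and affine near $\pm\infty$. Define

$$\Phi_S(x)=\min_{\mathbf p\in Q_S,\ s\in[\alpha^-,\alpha^+]}\Big[\|\mathbf p\|_q^q+x(\mathbf w\cdot\mathbf p-s)\Big]=\psi_0(x)+\sum_i\psi_i(x)+\sum_{i\in S}\kappa_i(x). \tag{2}$$

Then $H_m=\min_{|S|=m}\Phi_S$ is a minimum of affine functions, hence concave. Taking $s=\mathbf w\cdot\mathbf p$ for a feasible $\mathbf p$ gives $H_m\le\mathrm{OPT}^q$.

The slopes near $\pm\infty$ show whether $H_m$ is unbounded above. If it is, the program is infeasible. Otherwise $H_m$ has a maximizer $x^*$, which Corollary A.2 finds.

Call $\mathbf w\cdot\mathbf p-s$ the *residual* of $(\mathbf p,s)$. At $x^*$, the minimizers in (2) form a product of intervals, so their residuals form an interval $[r^-_S,r^+_S]$. Since $\Phi_S$ is a minimum of affine functions over a compact set, its left derivative at $x^*$ is $r_S^+$ and its right derivative is $r_S^-$ (Danskin's theorem).

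Let $S_L$ and $S_R$ consist of the $m$ smallest keys just left and just right of $x^*$. Maximality of $x^*$ gives $r^+_{S_L}\ge0\ge r^-_{S_R}$. By continuity both sets are minimizing at $x^*$, so all agents in their symmetric difference have the same key there.

Transform $S_L$ into $S_R$ by single swaps. Every set $S$ along the way has $\Phi_S(x^*)=H_m(x^*)$, and each swap updates $r_S^\pm$ in constant time. Let $S'$ be the last set with $r^+_{S'}\ge0$. Let $S''$ be its successor, or $S''=S'$ if $S'=S_R$. In both cases $r^-_{S''}\le0$.

Choose minimizers $(\mathbf p',s')$ for $S'$ and $(\mathbf p'',s'')$ for $S''$, with residuals $r^+_{S'}$ and $r^-_{S''}$. Choose $\theta\in[0,1]$ with $\theta r^+_{S'}+(1-\theta)r^-_{S''}=0$. The residuals cancel in the average, so for every $x$,

$$\theta\Phi_{S'}(x)+(1-\theta)\Phi_{S''}(x)\ \le\ \theta\|\mathbf p'\|_q^q+(1-\theta)\|\mathbf p''\|_q^q\ =\ H_m(x^*). \tag{3}$$

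Let $\mathbf p=\theta\mathbf p'+(1-\theta)\mathbf p''$. It is fair, because $\mathbf w\cdot\mathbf p=\theta s'+(1-\theta)s''$. It lies in $Q_{S'\cap S''}$, so it has at least $m-1$ supporters. By convexity and (3), $\|\mathbf p\|_q^q\le H_m(x^*)\le\mathrm{OPT}^q$. This proves part 1.

**Fixed supporters.** Let $V(S)$ be the least value of $\|\mathbf p\|_q^q$ over fair $\mathbf p\in Q_S$. The function $\Phi_S$ is itself $H_0$ for a list with zero keys. Running the argument above on it, with $S'=S''=S$, shows that

$$V(S)=\sup_x\Phi_S(x). \tag{4}$$

It also finds a minimizer, or detects infeasibility, in expected time $O(n)$. This applies to any single two-sided linear constraint.

**Aligned instances.** Order each group lexicographically by $(d_i,\,d_i-l_i)$. By alignment, both entries are nondecreasing in this order. For fixed $x$, all members of a group share the convex function $\phi=\phi_i(\cdot,x)$, and

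$$\kappa_i(x)=\int_0^{d_i-l_i}\max\{0,\phi'(d_i-v)\}\,dv. \tag{5}$$

Indeed, raising the lower end $z$ of the interval increases the minimum of $\phi$ at rate $\max\{0,\phi'(z)\}$. The integral is nondecreasing in both $d_i$ and $d_i-l_i$. Thus the keys of each group are sorted in this order for every $x$.

Let $P_j$ consist of the first $j$ agents of $G_1$ and the first $m-j$ of $G_0$, for those $j$ where this is possible. Sortedness has two consequences.

- If $|S|=m$ and $|S\cap G_1|=j$, then $\Phi_{P_j}\le\Phi_S$ everywhere. By (4), $\mathrm{OPT}^q=\min_jV(P_j)$.
- For each $x$, the sequence $j\mapsto\Phi_{P_j}(x)$ is convex.

Extend this sequence to real $j$ by linear interpolation, and call the result $\bar\Phi(j,x)$. Then $\bar V(j)=\sup_x\bar\Phi(j,x)$ is convex, possibly with infinite values, and equals $V(P_j)$ at integers. Moreover, $\bar V(j)\ge\bar\Phi(j,x^*)\ge H_m(x^*)$ for all $j$.

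Put $j'=|S'\cap G_1|$, $j''=|S''\cap G_1|$, and $\bar j=\theta j'+(1-\theta)j''$. Since $|j'-j''|\le1$, inequality (3) gives

$$\bar\Phi(\bar j,x)=\theta\Phi_{P_{j'}}(x)+(1-\theta)\Phi_{P_{j''}}(x)\le H_m(x^*)\qquad\text{for all }x.$$

Hence $\bar j$ minimizes $\bar V$. By convexity, one of $j',j''$ minimizes it over the integers. We construct $P_{j'}$ and $P_{j''}$ by selection, without sorting, and solve both fixed-supporter programs. The better solution is optimal. If both are infeasible, so is Program 1.

**The case $q=\infty$.** Fix $t\ge0$. The box $Q_S\cap[-t,t]^n$ is nonempty exactly when $d_i\le t$ for all $i\in S$. Membership in $S$ leaves the upper end of coordinate $i$ unchanged and raises its lower end by

$$e_i(t)=\max(d_i,-t)-\max(l_i,-t)=\min\{\max(d_i+t,0),\ d_i-l_i\}. \tag{6}$$

A nonempty such box contains a fair shift exactly when $\min\mathbf w\cdot\mathbf p\le\alpha^+$ and $\max\mathbf w\cdot\mathbf p\ge\alpha^-$ over it. The minimum depends on $S$ only through its members in $W^+=\{i:w_i\ge0\}$. The maximum depends only on its members in $W^-=\{i:w_i<0\}$.

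Accordingly, form two lists, indexed by $\pm$:

$$\psi_0^\pm=\mp\alpha^\pm,\qquad \psi_i^\pm(t)=\min_{p\in[l_i,u_i]\cap[-t,t]}(\pm w_ip),\qquad \kappa_i^\pm(t)=\begin{cases}|w_i|\,e_i(t)&i\in W^\pm,\ d_i\le t,\\ \Omega&\text{otherwise.}\end{cases}$$

Here $\Omega=1+|\alpha^-|+|\alpha^+|+\|\mathbf w\|_1$, so selecting any item from the second case makes the total positive.

Say that $j$ *works at* $t$ if $H_j^+(t)\le0$ and $H^-_{m-j}(t)\le0$. Then $\mathrm{OPT}\le t$ exactly when some $j\in\{0,\dots,m\}$ works at $t$. Each inequality $H_j^\pm(t)\le0$ is preserved when $t$ increases, since the box grows. It is also preserved when $j$ decreases, since keys are nonnegative. All the functions are right-continuous in $t$.

We can test in linear time whether some $j$ in an interval $J$ works at $t$. Repeatedly splitting the keys at their median finds the largest $j\in J$ with $H_j^+(t)\le0$, and we then evaluate $H^-_{m-j}(t)$. Tests at $t=0$ and $t=1$ dispose of the cases $\mathrm{OPT}\in\{0,\infty\}$.

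In the remaining case let $t^*=\mathrm{OPT}$. We maintain:

- an open interval $I\ni t^*$, initially $(0,2)$;
- an interval $J$ containing some $j$ that works at $t^*$, initially $\{0,\dots,m\}$;
- two pruned lists representing $H_j^+$ and $H^-_{m-j}$ on $I$ for all $j\in J$.

Let $N$ be the size of the larger list. Since that list represents every $j\in J$, the length of $J$ is at most $N$. Testing at $t$ and just left of $t$ compares $t^*$ with any $t\in I$ in time $O(N)$.

To halve $J$, take its midpoint $j$. Apply Corollary A.2(b) to copies of the lists, obtaining the thresholds $t^+$ of $H_j^+$ and $t^-$ of $H^-_{m-j}$ in $I$. Suppose $t^+\ge t^-$. If some $j^*>j$ works at $t^*$, then $H^+_j(t^*)\le0$, so $t^-\le t^+\le t^*$. Right-continuity gives $H^-_{m-j}(t^*)\le0$, so $j$ works at $t^*$ as well. We may therefore discard all indices above $j$. If $t^+<t^-$, we symmetrically discard those below $j$.

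While $N\ge20$, three halvings reduce the length of $J$ to at most $\lceil N/8\rceil\le N/5$. Lemma A.1 then finds $t^*$ or removes a tenth of the larger list. Each round takes expected time $O(N)$ and removes at least a twentieth of all remaining items, so the total is $O(n)$. When $N<20$, we find $t^*$ directly.

Finally, a test at $t^*$ on the original lists yields a supporter set $S$. We interpolate between the corners of $Q_S\cap[-t^*,t^*]^n$ that minimize and maximize $\mathbf w\cdot\mathbf p$. This gives a fair shift, which is optimal. □

### A.3 DOS for Randomized Resource Allocation

*Proof of Theorem 3.4.* Sort both groups in the order used for aligned instances above.

**Finite $q$.** Give the budget a multiplier $\nu\ge0$. By the minimax theorem, the fixed-supporter cost $V(S)$ is the supremum over $(x,\nu)$ of the corresponding dual function. The coefficient $xw_i+\nu$ is constant on each group, so (5) still sorts the keys. Hence the sets $P_j$ suffice, and $V(P_j)$ is convex in $j$.

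Prefix sums give the ranges of the two group totals over $Q_{P_j}$, so feasibility of each $j$ can be checked in constant time. The feasible $j$ form an interval. Binary search on the sign of $V(P_{j+1})-V(P_j)$ finds the best one with $O(\log n)$ evaluations.

To evaluate $V(P_j)$ for feasible $j$, we use the following observation. Suppose a minimizer computed without one linear constraint violates that constraint. Then some true optimum meets the violated bound with equality, as is seen by moving an optimum toward that minimizer.

1. Solve without the budget. If the budget holds, stop.
2. Otherwise, solve with the budget tight and without fairness. If fairness holds, stop.
3. Otherwise, make both the budget and the violated fairness bound tight.

In step 3 the two equations are independent, since the budget hyperplane contains both fair and unfair points. They therefore fix both group totals, and we solve each group separately. Every program solved has fixed supporters and one linear constraint, so each takes expected time $O(n)$.

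**The case $q=\infty$.** Both $d_i$ and, by (6), $e_i(t)$ are nondecreasing along each group. So the sets $P_j$ again suffice. For fixed $t$, prefix sums test every $j$ in total time $O(n)$.

Binary search among the numbers $0,1,|d_i|,|l_i|,u_i$ either detects infeasibility or places OPT between two consecutive ones. On that interval, the ends of the range of each group total are affine in $t$. Each $j$ then gives a constant-size linear program in $t$ and the two totals, including the constraint $t\ge\max_{i\in P_j}d_i$. We solve them all and realize the best totals by interpolation within each group. □

## B Hardness with Valid Probabilities

*Proof of Theorem 3.3.* We reduce from Subset Sum. Given positive integers $z_1,\dots,z_h$ with sum $Z$ and a target $0\le T\le Z$, set $z_{h+1}=\dots=z_{2h}=0$. Let $G_1=\{1,\dots,2h\}$ and

$$b_i=1-\frac{z_i}{10Z}\in[0.9,1],\qquad B=h-\frac{T}{10Z}\in[0.9h,h].$$

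Because of the padding, the answer is yes exactly when some $S\subseteq G_1$ with $|S|=h$ has $\sum_{i\in S}b_i=B$.

Below we specify $a_i$ on $G_1$ and constants $r,\mu,\sigma$. Group $G_0$ has $2rh$ agents, each with $b_i=0$ and with $a_i$ equal to the mean of $a$ over $G_1$. Thus $f_F$ is exactly fair, and all of $G_0$ supports every valid shift. Set $m=|G_0|+h$ and $\beta=0$. On fair shifts, $\|\mathbf p\|_q^q$ equals

$$\Lambda(\mathbf p)=\sum_{i\in G_1}\big(|p_i|^q+\mu p_i\big)+\sum_{i\in G_0}\big(|p_i|^q-\tfrac{\mu}{r}p_i\big).$$

We arrange three properties:

1. Each $G_1$ term is strictly increasing for $p_i\ge-a_i$. Its values at $d_i$ and at $-a_i$ differ by a constant $\Delta>0$ independent of $i$.
2. Each $G_0$ term has the unique minimizer $\sigma$, which is a valid shift.
3. $\sum_{i\in G_1}a_i+2h\sigma=B$.

**For $q=1$,** let $\bar b$ be the mean of $b$ over $G_1$, and take

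$$r=3,\qquad\mu=2,\qquad\sigma=0,\qquad a_i=\frac{B}{2h}+\frac32(b_i-\bar b)\in[0.3,0.65].$$

The function $|p|+2p$ is strictly increasing, and $d_i>0$. The difference in property 1 is $3d_i+a_i=3b_i-2a_i=3\bar b-B/h>0$. The function $|p|-\frac23p$ is uniquely minimized at $0$. Property 3 follows by summing the $a_i$.

**For $q=2$,** let $\eta_i=\frac12(1/b_i-b_i)\in[0,0.11]$, and take

$$r=1,\qquad\sigma=\frac{B+\sum_{i\in G_1}\eta_i}{4h}\in[0.22,0.31],\qquad\mu=2\sigma,\qquad a_i=\sigma-\eta_i\in[0.11,0.31].$$

The $G_1$ term is $(p+\sigma)^2-\sigma^2$, which is strictly increasing for $p\ge-a_i\ge-\sigma$. The difference in property 1 is $(b_i+\eta_i)^2-\eta_i^2=b_i^2+2b_i\eta_i=1$. The $G_0$ term is uniquely minimized at $\sigma$, and $a_i+\sigma\le0.62$. Finally, $\sum_{G_1}a_i+2h\sigma=4h\sigma-\sum\eta_i=B$.

In both cases, let $\Lambda^*$ be the sum of the minima of all the terms over the valid box, plus $h\Delta$. A popular valid shift has at least $h$ supporters in $G_1$, so $\Lambda(\mathbf p)\ge\Lambda^*$. Equality holds exactly when $p_i=d_i$ on an $h$-element set $S\subseteq G_1$, $p_i=-a_i$ on $G_1\setminus S$, and $p_i=\sigma$ on $G_0$.

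Such a shift is fair exactly when $\sum_Sb_i-\sum_{G_1}a_i=2h\sigma$. By property 3, this means $\sum_Sb_i=B$. The feasible set is compact, so $\mathrm{OPT}^q\le\Lambda^*$ if and only if the Subset Sum answer is yes. All the numbers are rational and have polynomial length.

For allocation, take $k=n-1$. Both $f_C$ and $f_F$ respect this budget. So does every shift attaining $\Lambda^*$, since it gives $h\ge1$ agents probability zero. The same equivalence therefore holds. □

## C Postprocessing for Many Groups

The first lemma shows that the attainable totals of a cell have no gaps.

**Lemma C.1.** *Let $\mathbf p,\mathbf p'$ be shifts of one cell that lie in the box, each with at least $j$ supporters and norm at most $t$. For any $s$ between their totals, one can compute in polynomial time a shift with the same properties and total $s$.*

*Proof.* Write $d_i^+=\max(d_i,0)$, and let $S$ be a set of $j$ supporters of $\mathbf p$. Let $\hat p_i=d_i^+$ on $S$ and $\hat p_i=0$ elsewhere. Then $\hat{\mathbf p}\in Q_S$ and $|\hat p_i|\le|p_i|$ for all $i$.

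Let $S^*$ consist of the $j$ agents of smallest loss. Match each $i\in S\setminus S^*$ with a distinct $i'\in S^*\setminus S$. In $\hat{\mathbf p}$, transfer the amount $d_{i'}^+\le d_i^+$ from coordinate $i$ to coordinate $i'$. The result $\tilde{\mathbf p}$ lies in $Q_{S^*}$ and has the same total as $\hat{\mathbf p}$. Its norm is no larger, because each transfer splits a nonnegative coordinate into two nonnegative parts.

Define $S',\hat{\mathbf p}',\tilde{\mathbf p}'$ in the same way from $\mathbf p'$. Consider the segments

$$[\mathbf p,\hat{\mathbf p}]\subseteq Q_S,\qquad[\tilde{\mathbf p},\tilde{\mathbf p}']\subseteq Q_{S^*},\qquad[\hat{\mathbf p}',\mathbf p']\subseteq Q_{S'}.$$

All their points have norm at most $t$. Their totals form a continuous path from the total of $\mathbf p$ to that of $\mathbf p'$. Linear interpolation on one of the segments therefore gives total $s$. □

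An *option* for a cell is a triple $(j,\tau,[L,U])$, where $j$ counts supporters, $\tau$ is a nonnegative integer cost, and $[L,U]$ is a range of totals.

**Lemma C.2.** *Suppose each cell has a menu of options. Consider choosing one option and one total $s_c\in[L,U]$ per cell, so that fairness and the budget hold and $\sum j\ge m$. A choice minimizing $\sum\tau$ can be found, or shown not to exist, in time polynomial in the input length, $n$, and the largest $\tau$.*

*Proof.* Fairness means that there are numbers $y_f$ with $\rho_c(s_c)\in[y_f,y_f+\beta_f]$ for every cell $c$ of family $f$. We ignore empty families. Let $\mathcal Y$ contain $\rho_c(L)$, $\rho_c(U)$, $\rho_c(L)-\beta_f$, and $\rho_c(U)-\beta_f$, for every option of every cell.

Fix the options of an optimal choice. The values $y_f$ for which every cell of family $f$ has an admissible total form a compact interval with endpoints in $\mathcal Y$. On this interval, each cell's least admissible total is continuous and piecewise affine in $y_f$, with breakpoints in $\mathcal Y$. The sum of these totals is thus minimized at a point of $\mathcal Y$. Since the budget is an upper bound on the sum, it suffices to try all $(y_1,y_2)\in\mathcal Y^2$.

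For each pair, discard options with no admissible total, and give the others their least admissible total. Process the cells in turn, storing for each value of $(\sum j,\sum\tau)$ the least attainable $\sum s_c$. Among final states with $\sum j\ge m$ that meet the budget, take one with the least $\sum\tau$. □

*Proof of Theorem 3.5.* **The case $q=\infty$.** Fix a rational $t\ge0$. In each cell, consider every $j$ up to the number of its agents with $d_i\le t$. Among shifts of norm at most $t$ with at least $j$ supporters, the largest total is $U=\sum_i\min(u_i,t)$. The smallest total $L$ is $\sum_i\max(l_i,-t)$ plus the $j$ smallest values $e_i(t)$ among agents with $d_i\le t$.

By Lemma C.1, every total in $[L,U]$ is attainable. Lemma C.2, with all costs zero, therefore decides whether $\mathrm{OPT}\le t$ and yields a witness. Taking $t=1$ decides feasibility, which does not depend on $q$.

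A finite optimum $t^*$ is the value of the linear program obtained by fixing an optimal supporter set. Its denominator is therefore at most some known $M$ of polynomial bit length. Bisection to accuracy below $1/(2M^2)$, followed by continued fractions, recovers $t^*$ exactly.

**Finite $q$.** Compute the $\ell_\infty$ optimum $t^*$ as above. If $t^*=0$, return the zero shift. Otherwise $t^*\le\mathrm{OPT}\le nt^*$. Put

$$\delta=\varepsilon t^*/n,\qquad\tau(\mathbf p)=\sum_i\big\lceil|p_i|/\delta\big\rceil^q.$$

The triangle inequality gives

$$\|\mathbf p\|_q\le\delta\,\tau(\mathbf p)^{1/q}\le\|\mathbf p\|_q+n\delta. \tag{7}$$

An optimal shift $\mathbf p^*$ therefore has $\tau(\mathbf p^*)\le E:=\lceil(n^2/\varepsilon+n)^q\rceil$.

For each cell, each $j$, and each integer $\tau\le E$, consider the shifts of the cell with at least $j$ supporters and rounded cost at most $\tau$. If any exist, create the option $(j,\tau,[L,U])$, where $L$ and $U$ are their least and greatest totals.

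Both endpoints are computed by dynamic programming over the cell's agents, with state (designated supporters, cost used). For agent $i$, we choose an integer $r\ge0$ at cost $r^q\le E$ and decide whether to designate $i$ as a supporter. This confines $p_i$ to $[d_i,u_i]\cap[-r\delta,r\delta]$ if $i$ is designated, and to $[l_i,u_i]\cap[-r\delta,r\delta]$ otherwise. Empty intervals are disallowed. We add the interval's lower end when computing $L$ and its upper end when computing $U$. There are polynomially many states and transitions.

Now apply Lemma C.2. The shift $\mathbf p^*$ supplies one admissible choice, so the choice returned has $\sum_c\tau_c\le\tau(\mathbf p^*)$. By (7), both endpoints of the option chosen for cell $c$ are attained by shifts of norm at most $\delta\tau_c^{1/q}$. Lemma C.1 realizes the chosen total $s_c$ with the same norm bound and the required supporters.

The combined shift $\mathbf p$ satisfies every constraint, and

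$$\|\mathbf p\|_q\le\delta\Big(\sum_c\tau_c\Big)^{1/q}\le\delta\,\tau(\mathbf p^*)^{1/q}\le\mathrm{OPT}+n\delta\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$
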